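# A Short Proof of VCG Coalition-Proofness under Convex Bids and Supermodular Requirements

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies reverse auctions in which the bids are convex and nondecreasing, the capacities are finite, and the quantity required from a set of types of goods is a supermodular function of that set. Karaca, Sessa, Walton and Kamgarpour proved that the optimal cost is then supermodular in the set of bidders. Hence, whenever the Vickrey-Clarke-Groves payments are well defined, the outcome lies in the core, and neither collusion of losers nor shill bidding pays within this class of bids. We give a short, self-contained proof. The optimal cost is the integral, over a single price, of the largest shortage at that price, and this shortage is supermodular by a termwise comparison. No duality theorem or theorem on polymatroid optimization is invoked. The same proof covers marginally increasing bids on a grid that contains the required quantities.

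## 1 Introduction

The Vickrey-Clarke-Groves (VCG) mechanism makes truthful bidding a dominant strategy. It can still be exploited by a group of losing bidders, or by one bidder using several identities. Both manipulations are ruled out if the optimal procurement cost is supermodular in the set of bidders [1, 2]. The difficulty is to show that a given market has this property.

Karaca, Sessa, Walton and Kamgarpour [1, Theorem 5] established it for convex bids under polymatroid-type constraints. Together with its consequence for coalitions, this is the first result announced in their abstract, and we take it as their main theorem. In this paper, we derive it from the identity

$$
\text{optimal cost}=\int_0^\infty(\text{largest shortage when every bidder is offered the unit price }\lambda)\,d\lambda .
$$

The whole proof consists of one inequality, used twice, one exchange between two bidders, and one area computed in two ways.

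We know of three other routes to the theorem.

- **Reduction to a polymatroid.** The proof in [1] extends the requirements to all sets of bidders and shows that the extension is supermodular. It then fixes the total quantity, passes to a complementary rank function, and absorbs the capacities by a cited theorem. The supermodularity of the optimal cost is finally imported from He, Zhang and Zhang [4].
- **Discrete convex analysis.** One can use the supermodularity of M♮-convex functions [5]. This requires the exchange theory of polymatroids, closure properties of M♮-convexity, and their versions for real variables.
- **Duality.** One can dualize with a vector of prices and take componentwise minima and maxima of optimal prices. Csáji and Csercsik [8, Lemma 15] recently did this for network auctions with piecewise linear bids. For the present market, this route needs strong duality and the lattice inequality for the support function of a polymatroid. The latter is usually derived from Edmonds' greedy theorem [6]; see [9, Proposition 4.3] for a recent statement.

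Our proof needs none of these results. It works on the constraints as given, and it treats ties, kinks and capacities without separate cases.

The ingredients have a history. The closure of tight sets under union and intersection is classical [6], and our comparison of two maximizers is that of Topkis [7]. Exchange conditions for separable convex problems, and the decomposition of such problems by a threshold, appear in the work of Fujishige [10] and Groenevelt [11]. Bach [12, Chapter 8] develops this decomposition, including an integral over thresholds for the duality gap. The identity above is a covering form of that principle, and we prove it from scratch. A single moving price also drives the polymatroid auction of [13]. Our contribution is the observation that this identity reduces the theorem to a termwise inequality.

The results are as follows. First, Theorem 1 is the main theorem of [1] at full strength, with the new proof. Second, Theorem 2 applies the same proof to bids and requirements on a common grid. It contains [1, Theorem 4], which has a long separate proof there. Finally, Propositions 1 and 2 supply the steps from supermodularity to the core and to coalition-proofness [1, Theorems 2, 3 and 6]. They condense known arguments [1, 2, 3] and are included for completeness.

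Section 2 describes the model, and Section 3 states the results and works through an example. The proofs are in the appendices. The main proof is Appendix C, which can be read directly after Section 3.1.

## 2 Mechanism Framework

An operator buys $t$ types of goods from a finite set $L$ of bidders. Bidder $l$ has a true cost function $c_l$ and submits a bid function $b_l$. Both vanish at zero, and a quantity that a bidder cannot supply has infinite true cost. Given the profile $\mathcal B=\{b_l\}_{l\in L}$, the optimal cost of buying from $S\subseteq L$ is

$$
J(\mathcal B_S)=\min_{x,y}\Big\{\sum_{l\in S}b_l(x_l)+d(x,y)\ \Big|\ g(x,y)\le 0,\ \ x_l=0\ \ \forall l\notin S\Big\}. \tag{1}
$$

Here $x\geq 0$ is the allocation, $y$ collects any further decisions, and $d$ is a further cost. The value is $\infty$ if the problem is infeasible; otherwise the minimum is assumed to be attained. When the profile is fixed, we write $J(S)$. This function is nonincreasing in $S$.

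As in [1], goods of the same type are fungible, so $d$ and $g$ depend on $x$ only through the total of each type. In the general model, this assumption is needed only for shill bidding.

The operator selects an optimal solution $(x^*,y^*)$ for $S=L$ and pays $p_l$ to bidder $l$. The bidder's *utility* is $p_l-c_l(x_l^*)$. The *revealed utilities* of the bidders and the operator are

$$
\bar u_l=p_l-b_l(x_l^*),\qquad \bar u_0=-\sum_{l\in L}p_l-d(x^*,y^*),
$$

and they sum to $-J(L)$. The *VCG mechanism* sets

$$
\bar u_l=J(L\setminus\{l\})-J(L).
$$

It is well defined if the market remains feasible without any one bidder.

Following [1], a mechanism is *coalition-proof* if two conditions hold for any fixed bids of the remaining bidders.

1. Bidders who are all allocated nothing when truthful cannot obtain a positive total utility by deviating together.
2. A bidder using several identities cannot obtain more than its truthful VCG utility.

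## 3 Coalition-Proof VCG Outcomes

**Definition 1.** An outcome is in the *core* for the submitted bids if $\bar u_l\ge0$ for all $l\in L$, and $\bar u_0+\sum_{l\in S}\bar u_l\ge -J(S)$ for all $S\subseteq L$.

Since the revealed utilities sum to $-J(L)$, the last inequalities are equivalent to

$$
\sum_{l\in K}\bar u_l\le J(L\setminus K)-J(L),\qquad\forall K\subseteq L. \tag{2}
$$

**Definition 2.** A set function $f$ with values in $\mathbb R\cup\{\infty\}$ is *supermodular* if $f(S)+f(R)\le f(S\cup R)+f(S\cap R)$ for all $S,R$.

The next two propositions hold in the general model (1).

**Proposition 1.** *Fix a bid profile. Then $J$ is supermodular if and only if, for every $R\subseteq L$ with $J(R)<\infty$, the VCG revealed utilities $J(R\setminus\{l\})-J(R)\in[0,\infty]$ satisfy (2) with $R$ in place of $L$.*

**Proposition 2.** *A manipulation whose outcome lies in the core for the submitted bids violates neither condition of coalition-proofness. In particular, every mechanism that always selects such an outcome is coalition-proof.*

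The proofs are in Appendices A and B. We now turn to the markets in which $J$ is supermodular.

### 3.1 Markets for different types of goods

As in [1], each bidder offers one type of good, up to a capacity $\bar X_l\in\mathbb R_+$. Offers for different types count as different bidders. For $T\subseteq[t]=\{1,\dots,t\}$, let $A^T$ be the set of bidders whose type lies in $T$. The operator requires the quantity $M(T)$ from these bidders, where $M(\emptyset)=0$. The market is cleared by

$$
\begin{aligned}
J(S)=\min_x\ &\sum_{l\in S}b_l(x_l)\\
\text{s.t. }&\sum_{l\in A^T}x_l\ge M(T),\quad\forall T\subseteq[t],\\
&0\le x_l\le\bar X_l\ \ \forall l\in S,\qquad x_l=0\ \ \forall l\notin S.
\end{aligned}\tag{3}
$$

**Theorem 1.** *Let $M$ be supermodular, and let every $b_l:\mathbb R_+\to\mathbb R_+$ be convex and nondecreasing with $b_l(0)=0$. Then $J$ in (3) is supermodular. Consequently, over the profiles of such bids for which it is well defined, the VCG mechanism has core outcomes and is coalition-proof.*

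The statement in [1] also lists monotonicity of $M$, which we do not use.

The proof, in Appendix C, rests on two notions. Let $b_l'$ be the right derivative of $b_l$. The *supply* of bidder $l$ at the price $\lambda\ge0$ is the quantity it offers at marginal cost at most $\lambda$:

$$
s_l(\lambda)=\sup\{z\in[0,\bar X_l]\mid b_l'(z)\le\lambda\},\qquad \sup\emptyset=0 .
$$

Let $s^S(\lambda)\in\mathbb R_+^L$ have the entries $s_l(\lambda)$ on $S$ and zero elsewhere. For any $a\in\mathbb R^L$, the *shortage* in $T$ and the *largest shortage* are

$$
\Delta(T,a)=M(T)-\sum_{l\in A^T}a_l,\qquad D(a)=\max_{T\subseteq[t]}\Delta(T,a).
$$

We show that $D(s^S(\lambda))$ is supermodular in $S$ at each price, and that

$$
J(S)=\int_0^\infty D\big(s^S(\lambda)\big)\,d\lambda\qquad\text{whenever }J(S)<\infty. \tag{4}
$$

### 3.2 Markets with discrete bids

Suppose now that bidder $l$ submits mutually exclusive offers for the quantities $m,2m,\dots,n_lm=\bar X_l$, where the increment $m>0$ is common to all bidders. Allocations in (3) are restricted to multiples of $m$.

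**Theorem 2.** *Let $M$ be supermodular with values in $m\mathbb Z$. For every bidder, let $b_l(0)=0$, and let the increments $b_l(im)-b_l((i-1)m)$ be nonnegative and nondecreasing in $i$. Then the conclusions of Theorem 1 hold for the discrete market and this class of bids. Identity (4) also holds, with the supplies of the linearly interpolated bids.*

The proof is in Appendix D. For $t=1$, every $M$ is supermodular. Moreover, under the staircase bids of [1], rounding an allocation up to the grid costs nothing. Thus Theorem 2 contains [1, Theorem 4], and it also allows several types and equal increments.

**Example 1 (Power Market).** Consider the market of [1, Example 5]. Bidders $1,\dots,5$ have the types A, B, B, C, C. Each offers 100 MW, at the respective unit prices $5,\ 3.5,\ 4,\ 2.5,\ 4$. The nonzero requirements are

$$
M(\{\mathrm A,\mathrm B\})=M(\{\mathrm A,\mathrm C\})=100,\qquad M(\{\mathrm A,\mathrm B,\mathrm C\})=200 .
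$$

Identity (4) gives the following costs.

| Bidders removed | Prices with $D=200$ | Prices with $D=100$ | $J$ |
|---|---|---|---|
| none | $[0,2.5)$ | $[2.5,3.5)$ | 600 |
| 2 | $[0,2.5)$ | $[2.5,4)$ | 650 |
| 4 | $[0,3.5)$ | $[3.5,4)$ | 750 |
| 2 and 4 | $[0,4)$ | none | 800 |

The winners 2 and 4 have the VCG utilities 50 and 150, which satisfy (2) since $50+150\le800-600$. If the requirement of 200 MW is dropped, $M$ is no longer supermodular and (4) fails: the integral is 350, while the optimal cost is 500.

## 4 Conclusion

For convex nondecreasing bids with finite capacities and supermodular requirements, the optimal cost of a feasible market is the integral of its largest shortage. Supermodularity in the set of bidders holds at every price, so it holds for the integral. This proves the main theorem of [1] by elementary means, and the same argument proves its discrete counterpart.

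## Appendix A. Proof of Proposition 1

Let $J$ be supermodular and $J(R)<\infty$. Put $\phi(K)=J(R\setminus K)-J(R)$. For disjoint $K,K'\subseteq R$, supermodularity applied to $R\setminus K$ and $R\setminus K'$ gives $\phi(K)+\phi(K')\le\phi(K\cup K')$. Hence $\sum_{l\in K}\phi(\{l\})\le\phi(K)$, which is (2).

Conversely, take $S,R\subseteq L$. We may assume that $J(S\cap R)<\infty$, so all values below are finite. List $S\setminus R$ as $i_1,i_2,\dots$ and $R\setminus S$ as $j_1,j_2,\dots$, and put

$$
Q_{\alpha,\beta}=(S\cap R)\cup\{i_1,\dots,i_\alpha\}\cup\{j_1,\dots,j_\beta\}.
$$

For the bidders $Q_{\alpha,\beta}$ and $K=\{i_\alpha,j_\beta\}$, inequality (2) reads

$$
J(Q_{\alpha-1,\beta})+J(Q_{\alpha,\beta-1})\le J(Q_{\alpha,\beta})+J(Q_{\alpha-1,\beta-1}).
$$

The sum over all $\alpha,\beta\ge1$ telescopes to $J(S)+J(R)\le J(S\cup R)+J(S\cap R)$. ∎

## Appendix B. Proof of Proposition 2

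Let $K$ be the set of colluders or of shill identities. Let $\mathcal B$ be the manipulated profile, $\mathcal B_{-K}$ the bids outside $K$, and $(x,y)$ the selected solution. Let $\gamma$ be the true cost of the quantities allocated to $K$. By (2), the total utility of the manipulators satisfies

$$
\sum_{l\in K}p_l-\gamma\le J(\mathcal B_{-K})-\Big[\gamma+\sum_{l\notin K}b_l(x_l)+d(x,y)\Big].
$$

Let $\hat{\mathcal B}$ be the profile in which the manipulators instead bid truthfully under their own identities. The bracket is the cost of $(x,y)$ under $\hat{\mathcal B}$. For shills, this is after merging their quantities, which changes neither $d$ nor $g$. The total utility is therefore at most $J(\mathcal B_{-K})-J(\hat{\mathcal B})$.

For colluders who lose when truthful, this difference is zero. For a shill bidder, it is the truthful VCG utility. ∎

## Appendix C. Proof of Theorem 1

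Write $\wedge$ and $\vee$ for the componentwise minimum and maximum, and $z^+=\max\{z,0\}$. Each $b_l$ is continuous, including at zero, since $0\le b_l(z)\le z\,b_l(1)$ on $[0,1]$. Hence $b_l$ is the integral of its nonnegative, nondecreasing right derivative, and (3) has a minimizer whenever it is feasible.

**Step 1: the inequality.** For all $T,U\subseteq[t]$ and $a,a'\in\mathbb R^L$,

$$
\Delta(T,a)+\Delta(U,a')\le\Delta(T\cup U,\,a\wedge a')+\Delta(T\cap U,\,a\vee a'). \tag{5}
$$

Indeed, the terms in $M$ compare by supermodularity. If the type of $l$ lies in both $T$ and $U$, each side subtracts $a_l+a_l'$. If it lies in exactly one, the left side subtracts $a_l$ or $a'_l$, and the right side subtracts their minimum.

Take $a=s^S(\lambda)$ and $a'=s^R(\lambda)$, and choose $T,U$ to maximize the left side. This gives

$$
D\big(s^S(\lambda)\big)+D\big(s^R(\lambda)\big)\le D\big(s^{S\cap R}(\lambda)\big)+D\big(s^{S\cup R}(\lambda)\big). \tag{6}
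$$

**Step 2: the exchange.** Let $x$ be optimal in (3) for $S$. Fix $\lambda\ge0$ and write $s=s^S(\lambda)$. We claim that

$$
D(s)=\sum_{l\in L}(x_l-s_l)^+. \tag{7}
$$

Feasibility gives $\Delta(T,x)\le0$ for all $T$. Call $T$ *tight* if $\Delta(T,x)=0$. The empty set is tight. By (5) with $a=a'=x$, unions and intersections of tight sets are tight.

Call a bidder $l$ *expensive* if $x_l>s_l$, and *cheap* if $x_l<s_l$. Such bidders belong to $S$. For small $\varepsilon>0$, buying $\varepsilon$ less from an expensive bidder saves more than $\lambda\varepsilon$, while buying $\varepsilon$ more from a cheap bidder costs at most $\lambda\varepsilon$. Both changes respect the individual bounds in (3).

Let $l$ be expensive. Some tight set contains its type, since otherwise we could lower $x_l$ and reduce the cost. Let $T_l$ be the intersection of all these tight sets. Then $A^{T_l}$ contains no cheap bidder $k$. Otherwise, every tight constraint involving $l$ would also involve $k$, so moving a small $\varepsilon$ from $l$ to $k$ would be feasible and would reduce the cost.

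Let $T^*$ be the union of the sets $T_l$ over all expensive $l$. It is tight, and $A^{T^*}$ contains every expensive bidder and no cheap one. For every $T$, feasibility of $x$ gives

$$
\Delta(T,s)\le\sum_{l\in A^T}(x_l-s_l)\le\sum_{l\in L}(x_l-s_l)^+,
$$

and both inequalities are equalities at $T=T^*$. This proves (7).

**Step 3: the area.** For $l\in S$, the set $\{z\in[0,x_l]\mid b_l'(z)>\lambda\}$ has length $(x_l-s_l(\lambda))^+$. Computing the area under $b_l'$ by vertical and then by horizontal slices, we get

$$
b_l(x_l)=\int_0^{x_l}b_l'(z)\,dz=\int_0^\infty\big(x_l-s_l(\lambda)\big)^+\,d\lambda .
$$

Bidders outside $S$ contribute zero to (7), so summing over $l\in S$ yields (4).

If $J(S\cap R)=\infty$, the supermodular inequality for $S,R$ is trivial. Otherwise all four markets are feasible, and integrating (6) gives

$$
J(S)+J(R)\le J(S\cap R)+J(S\cup R).
$$

This holds for every profile in the stated class, including manipulated ones. Propositions 1 and 2 then give the assertions on the core and on coalition-proofness. ∎

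## Appendix D. Proof of Theorem 2

Interpolate each bid linearly, and continue it beyond $\bar X_l$ with its last slope. The resulting function is convex and nondecreasing, and every supply $s_l(\lambda)$ is a multiple of $m$.

Repeat Appendix C with $x$ optimal on the grid. Every nonzero difference $|x_l-s_l|$ and every positive slack in a requirement is now at least $m$. The two modifications in Step 2 can therefore be made with $\varepsilon=m$, and they stay on the grid. The rest of the proof is unchanged. ∎
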